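\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\real}{{\mathbb R}}
\newcommand{\nadm}{n_{\rm adm}}
\newcommand{\nrec}{n_{\rm rec}}
\newcommand{\Ent}{{\rm Ent}}

\begin{document}

\title{\bf How Many Samples Does the Phylogenetic LASSO Need?\\
Reed--Muller Designs and a Quarter-Circle Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The phylogenetic LASSO of Rush, Lee, Mio and Kim factors each of $p$ regression coefficients along its lineage in a taxonomy. We ask how many samples are needed, under the best possible design, for its global optimum to recover every $s$-sparse coefficient vector from noise-free data. For a balanced binary taxonomy and $s\ge3$ the answer is exactly $\sum_{i<s}\binom{\log_2p}{i}$, and the generator matrix of a Reed--Muller code is an optimal design. A design in general position needs more than $p/2$ samples already for $s=2$. For a wide balanced taxonomy with a fixed number $T$ of levels the answer is $s^{T+1}$ up to logarithmic factors. In particular, the group bridge needs quadratically many samples under every design. We also locate the threshold for a single vector under a Gaussian design. On a tree of fixed arity, $p^\rho$ equal effects in random positions are recovered from $p^\delta$ samples if $\delta^2+(1-\rho)^2>1$, and are not recovered if the inequality is reversed.
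\end{abstract}

\section{Introduction}

Microbiome studies typically record far more operational taxonomic units (OTUs) than patients, and it is natural to hope that the taxonomy of the OTUs can make up for the missing samples. With this aim, Rush, Lee, Mio and Kim \cite{rush} introduced the phylogenetic LASSO, or $\Phi$-LASSO. It writes each coefficient as a product with one factor for every taxon containing the OTU, and penalizes the sum of the factors. With one taxon level it is the hierarchical LASSO of \cite{zhou}, equivalently the group bridge of \cite{huang} with exponent $1/2$. The oracle theory in \cite{rush} concerns a local maximizer when the number $p$ of OTUs is much smaller than the sample size $n$. It leaves open what the criterion does when $p>n$.

When $p>n$, there is a constraint that precedes any question about noise or tuning. A penalized likelihood estimator can only return a vector whose penalty is smallest among all vectors with the same fitted values. How large must $n$ be before every $s$-sparse vector passes this test? For the LASSO the answer has order $s\log(ep/s)$, and random designs attain it. We show that for the $\Phi$-LASSO on a balanced binary taxonomy the answer is exactly
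\[
\binom{\log_2p}{0}+\binom{\log_2p}{1}+\dots+\binom{\log_2p}{s-1}.
\]
Thus no design with $n<p$ works once $s>\log_2p$. For fixed $s\ge2$, an explicit design works with polylogarithmically many samples, whereas a Gaussian design needs more than $p/2$. Our lower bound holds for every nested taxonomy. For Gaussian designs we further show that the cost of recovering one given vector is governed by a phylogenetic entropy.

The paper is organized as follows. Section \ref{sec:primer} reviews earlier work on sparse recovery. Section \ref{sec:setup} describes the penalty, the sample sizes under study, and the Reed--Muller design. Section \ref{sec:app} evaluates the lower bound on the taxonomies used in \cite{rush}. The theorems are stated in Section \ref{sec:theory} and proved in Appendix \ref{app}.

\section{A sparse recovery primer}\label{sec:primer}

A vector is $s$-sparse if it has at most $s$ nonzero entries. Minimizing the $l_1$-norm recovers all such vectors from order $s\log(ep/s)$ Gaussian measurements, and no design improves on this order \cite{FR}. Concave penalties are usually at least as good. This is proved for separable penalties in \cite{GN}. Tran and Webster \cite{TW} prove it for non-separable concave penalties that are invariant under all permutations of the coordinates, subject to a mild strictness condition. They also point out that, without this symmetry, a design that works for $l_1$ may fail.

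Such a failure need not be intrinsic. For a weighted $l_1$-norm, for instance, it is repaired by rescaling the columns. The $\Phi$-LASSO penalty on a balanced taxonomy is concave in the absolute values of the coefficients, and is invariant under a transitive group of permutations. Our results show that its failure cannot be repaired by any design of comparable size.

Lower bounds over all designs are known for mixed norms and quasi-norms \cite{ADR,DU}. They come from packing arguments, and the resulting sample sizes are linear in the number of nonzero entries up to a logarithm. At the other extreme, the $k$-support norm does not permit uniform recovery at all \cite{TG}. We know of no earlier determination of the optimal sample size for the $\Phi$-LASSO or the group bridge.

Several of our tools are borrowed. That penalized factorizations induce quasi-norms is well known \cite{zhou,hoff,dai,kolb}. Our designs use the $(u\,|\,u+v)$ recursion for Reed--Muller codes and the idea of generalized concatenation \cite{MS}, together with the expander argument of \cite{BGIKS}. Reed--Muller codewords have served as the \emph{columns} of incoherent designs for the LASSO \cite{CJ}; here the generators are the \emph{rows}. Union bounds over subtrees are standard in model-based compressed sensing \cite{BCDH}. The entropy in Section \ref{sec:gauss} is that of Allen, Kon and Bar-Yam \cite{AKB}, with unit branch lengths.

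\section{Taxonomies, designs and the $\Phi$-LASSO}\label{sec:setup}

\subsection{The penalty}

A taxonomy consists of $T$ partitions of $\{1,\dots,p\}$ into taxa, followed by the partition into singletons. We assume throughout that it is nested, meaning that each partition refines the previous one. Adjoining a root gives a tree of height $H=T+1$ whose leaves, at height $0$, are the OTUs. A node is identified with its set of leaves, but equal sets at different levels are different nodes.

The taxonomy is \emph{balanced} if all nodes of height $h$ have the same number $b_h$ of children. It is \emph{$b$-ary} if every $b_h=b$, and \emph{binary} if every $b_h\in\{1,2\}$. Allowing $b_h=1$ covers the repeated singleton level used for the oracle property in \cite{rush}.

Write $\beta_j=\alpha_j\prod_{\tau\ni j}d_\tau$, with one factor $d_\tau\geq0$ for each taxon of the first $T$ levels. Given a design $X\in\real^{n\times p}$, the $\Phi$-LASSO maximizes
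\begin{equation}\label{eq:crit}
\ell(X\beta;Y)-\sum_\tau d_\tau-\lambda\|\alpha\|_1 ,
\end{equation}
where $\ell$ is a log-likelihood and $\lambda>0$. For a leaf $j$ put $N_j(\beta)=|\beta_j|$. For a node $\tau$ of height $h\ge1$ put
\begin{equation}\label{eq:N}
N_\tau(\beta)=\Big(\sum_{c\text{ child of }\tau}N_c(\beta)\Big)^{h/(h+1)}.
\end{equation}
At every height $h\geq0$ let $\Phi_\tau=N_\tau^{h+1}$, and write $\Phi=\Phi_{\rm root}$.

\begin{lemma}[The induced penalty]\label{lem:pen}
The minimum of $\sum_\tau d_\tau+\lambda\|\alpha\|_1$ over the factorizations of $\beta$ is uniquely attained and equals $H\{\lambda\Phi(\beta)\}^{1/H}$. Moreover, for $\tau$ of height $h$:
\begin{itemize}
\item[\rm(a)] $N_\tau$ is a continuous, strictly increasing function of the $|\beta_j|$, $j\in\tau$, and $\Phi_\tau(t\beta)=|t|\Phi_\tau(\beta)$;
\item[\rm(b)] $N_\tau(x+y)\le N_\tau(x)+N_\tau(y)$, strictly if $h\ge1$ and neither $x$ nor $y$ vanishes on $\tau$;
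\item[\rm(c)] $\Phi_\tau(x+y)\ge\Phi_\tau(x)+\Phi_\tau(y)$ if $x$ and $y$ have nonnegative entries.
\end{itemize}
\end{lemma}

\subsection{What a design allows the estimator to return}

\begin{definition}
A design $X$ {\bf admits} $\beta$ if $\Phi(\beta+u)\ge\Phi(\beta)$ for all $u\in\ker X$. It {\bf recovers} $\beta$ if the inequality is strict whenever $u\ne0$. We write $\nadm(s)$, respectively $\nrec(s)$, for the least number of rows of a design that admits, respectively recovers, every $s$-sparse vector.
\end{definition}

Suppose $X$ does not admit $\beta$. By continuity, the same $u$ lowers the penalty throughout a neighbourhood of $\beta$. This neighbourhood then contains no global maximizer of (\ref{eq:crit}), whatever the likelihood, the response and the tuning parameter. If instead $X$ recovers $\beta$, the least squares $\Phi$-LASSO estimates for $Y=X\beta$ converge to $\beta$ as $\lambda\downarrow0$. Indeed, they lie in the compact set $\{\Phi\le\Phi(\beta)\}$ and their residuals tend to zero.

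\begin{definition}
Order the children of every node from eldest to youngest, and number the OTUs in the resulting lexicographic order. The {\bf weight} $w(j)$ is the total number of elder siblings of the nodes on the path from the root to $j$, including the leaf $j$ itself. Put
\[
R(s)=|\{j:w(j)<s\}|.
\]
\end{definition}

In a balanced taxonomy an OTU is a string $(a_H,\dots,a_1)$ with $0\le a_h<b_h$, and its weight is $\sum_ha_h$.

\subsection{The Reed--Muller design}

In a binary taxonomy with $p=2^k$, label the OTUs by $x\in\{0,1\}^k$, with one digit for each level that branches. The design ${\rm RM}_s$ has a row for each $J\subseteq\{1,\dots,k\}$ with $|J|<s$, and entries
\[
({\rm RM}_s)_{J,x}=\prod_{t\in J}x_t .
\]
Sample $J$ is thus the pool of OTUs whose lineage takes the younger branch at every level in $J$. This is the usual generator matrix of the Reed--Muller code of order $s-1$, read as a real matrix.

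\section{Application to two taxonomies}\label{sec:app}

Theorem \ref{thm:lower} below states that $\nadm(s)\ge R(s)$ for any ordering. Consider first the thirteen OTUs in Table 1 of \cite{rush}, with the families ordered as follows.
\begin{center}
\begin{tabular}{l|l|l|l}
Phylum&Class&Family&Weights\\ \hline\hline
Firmicutes&Bacilli&{\it Enterococcaceae}&0, 1, 2\\
Firmicutes&Bacilli&{\it Lactobacillaceae}&1, 2, 3\\
Firmicutes&Clostridia&{\it Lachnospiraceae}&1, 2, 3\\
Firmicutes&Clostridia&{\it Clostridiaceae 1}&2, 3\\
Actinobacteria&Actinobacteria&{\it Bifidobacteriaceae}&1, 2\\ \hline
\end{tabular}
\end{center}
We read off $R(2)=5$, $R(3)=10$ and $R(4)=13$. Eight generic samples determine any $4$-sparse vector, yet the $\Phi$-LASSO needs all thirteen.

The taxonomy fitted in the simulations of \cite{rush} has $4096$ OTUs and branching numbers $1,4,4,4,4,16$. Here $R(7)=\binom{11}{5}-4\binom75=378$, which exceeds the largest sample size used there, $n=250$. The largest weight is $27$, so admitting all $28$-sparse vectors requires $n\ge4096$. This does not conflict with the good performance reported in \cite{rush}, where the $32$ effects are equal and tightly clustered. Corollary \ref{cor:circle} shows how much clustering matters.

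\section{Theoretical results}\label{sec:theory}

Logarithms are natural unless a base is shown, and $\wedge$ denotes the minimum. We write $X_j$ for a column of $X$, $e_j$ for a coordinate vector, and $1_A$ for the indicator vector of a set $A$.

\subsection{All sparse vectors and the best design}

\begin{theorem}[Lower bound]\label{thm:lower}
Fix any nested taxonomy and any ordering. If $X$ admits every $s$-sparse vector and $w(j)<s$, then $X_j$ is not in the span of $X_1,\dots,X_{j-1}$. Consequently $\nadm(s)\ge R(s)$.
\end{theorem}

The mechanism is that one large coefficient makes bounded changes elsewhere in its taxon almost free. A design must therefore keep large taxa from spanning the sample space, which a generic design does not do.

\begin{corollary}[Generic designs]\label{cor:generic}
Suppose that $n\le p$ and that every $n$ columns of $X$ are linearly independent, as holds almost surely when $X$ has a density. If $X$ admits every $2$-sparse vector, then $n>|\tau|$ for every taxon $\tau\ne\{1,\dots,p\}$.
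\end{corollary}

Our main result is that the lower bound is attained.

\begin{theorem}[Optimality of the Reed--Muller design]\label{thm:RM}
Let the taxonomy be binary with $p=2^k$. The design ${\rm RM}_s$ admits every $s$-sparse vector, and for $s\ge3$ it recovers every $s$-sparse vector. Hence
\[
\nadm(s)=\sum_{i=0}^{s-1}\binom ki\quad(s\ge1),\qquad\qquad
\nrec(s)=\sum_{i=0}^{s-1}\binom ki\quad(s\ge3).
\]
\end{theorem}

For example, with $p=1024$ exactly $56$ samples are needed to recover all $3$-sparse vectors, while a generic design needs more than $512$. For other branching numbers we lose logarithmic factors.

\begin{theorem}[Balanced taxonomies]\label{thm:bal}
There is an absolute constant $C$ such that, for every balanced taxonomy with $b=\max_hb_h\ge2$ and every $s\geq1$,
\[
R(s)\le\nadm(s)\le(C\log b)^{(s-1)\wedge(T+1)}R(s),
\qquad \nadm(s)\le\nrec(s)\le\nadm(s+1).
\]
\end{theorem}

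If every $b_h\ge s$, then $R(s)=\binom{s+T}{T+1}$. For fixed $T$, the optimal sample size is then $s^{T+1}$ up to logarithmic factors, so each taxon level costs a further factor of $s$. For $T=1$, the group bridge with at least $s$ groups of size at least $s$ needs $s(s+1)/2$ or more samples under every design. For $b$-ary taxonomies with $b$ and $s$ fixed, $\nadm(s)$ has exact order $(\log p)^{s-1}$.

\subsection{One vector and a Gaussian design}\label{sec:gauss}

The vectors constructed for Theorem \ref{thm:lower} depend on the design and have entries of very different sizes. We now fix the vector in advance. For a probability vector $\pi$ on the OTUs, let $\pi^{(i)}$ be the induced distribution on the nodes of height $i$, and let $\Ent$ denote Shannon entropy. The sum $\sum_{i<H}\Ent(\pi^{(i)})$ is the phylogenetic entropy of $\pi$.

\begin{lemma}[Entropy formula]\label{lem:ent}
For $\beta\ne0$,
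\[
\log\Phi(\beta)=\max_\pi\Big\{\sum_j\pi_j\log|\beta_j|+\sum_{i=0}^{H-1}\Ent(\pi^{(i)})\Big\},
\]
where $\pi$ ranges over the probability vectors on the support of $\beta$.
\end{lemma}

In particular, $\log\Phi(1_S)$ is the largest phylogenetic entropy of a community drawn from $S$.

Let the taxonomy be $b$-ary, let $\beta\neq0$ have support $S$ of size $s$, and let $\alpha$ come from the optimal factorization of $\beta$ at $\lambda=1$. Define
\[
n_*=\exp\sqrt{2\log b\cdot\log\frac{\Phi(\beta)}{\|\beta\|_2}},
\qquad
\kappa=\frac{\|\beta\|_2}{\|\alpha\|_1}\Big(\sum_{j\in S}\frac{\alpha_j^2}{\beta_j^2}\Big)^{1/2}.
\]
The number $\kappa$ measures imbalance, and satisfies $1\le\kappa\le\|\beta\|_2/\min_{j\in S}|\beta_j|$.

\begin{theorem}[Gaussian threshold]\label{thm:gauss}
Fix $b\ge2$, $\epsilon\in(0,1)$ and $a\ge0$. Consider a sequence of $b$-ary taxonomies and vectors $\beta$ with $n_*\to\infty$ and $\log H=o(\log n_*)$. Let $X$ have independent $N(0,1)$ entries. The following hold with probability tending to one.
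\begin{itemize}
\item[\rm(i)] If $n\le(1-\epsilon)n_*$, then $X$ does not admit $\beta$. Moreover, let $Y=X\beta+\xi$ with $\|\xi\|_2=O_p(\sqrt n\,\|\beta\|_2)$. Then, simultaneously for all $\lambda>0$, every global least squares $\Phi$-LASSO estimate satisfies $\min_{j\in S}|\hat\beta_j/\beta_j|\le n_*^{-c}$, where $c=c(b,\epsilon)>0$.
\item[\rm(ii)] If $\kappa\le n_*^{a+o(1)}$ and $n\ge(1+\epsilon)(b^an_*+s)$, then $X$ recovers $\beta$.
\end{itemize}
\end{theorem}

The threshold is therefore sharp at $n_*$ when $\kappa=n_*^{o(1)}$ and $s=o(n_*)$. For $\beta\in\{0,\pm1\}^p$ we will see that $s\le n_*$ and $\kappa\le\sqrt{n_*}$, so the threshold lies between $n_*$ and $(1+\sqrt b)n_*$.

\begin{corollary}[Equal effects]\label{cor:circle}
Fix $b\geq2$ and $\epsilon\in(0,1)$, let $p=b^H\to\infty$, let $X$ be as above, and let $\beta\in\{0,\pm1\}^p$. The following hold with probability tending to one.
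\begin{itemize}
\item[\rm(a)] If $S$ is a whole taxon and $\log H=o(\log s)$, then $\beta$ is recovered when $n\ge(2+\epsilon)s$.
\item[\rm(b)] If $S$ consists of two OTUs in different taxa of the top level, then $\beta$ is recovered when $n\ge(1+\epsilon)\exp\sqrt{2\log2\cdot\log p}$, and is not admitted when $n\le(1-\epsilon)\exp\sqrt{2\log2\cdot\log p}$.
\item[\rm(c)] Fix $\rho,\delta\in(0,1)$. Let $S$ be a uniformly random set of size $\lfloor p^\rho\rfloor$, let $\beta$ be independent of $X$, and let $n=\lfloor p^\delta\rfloor$. Then $\beta$ is recovered if
\[
\delta^2+(1-\rho)^2>1,
\]
and is not admitted if $\delta^2+(1-\rho)^2<1$.
\end{itemize}
\end{corollary}

In (a) the taxonomy removes the logarithmic factor paid by the LASSO. In (b) the LASSO needs only $O(\log p)$ samples, and in (c) its boundary is the diagonal $\delta=\rho$.

\begin{remark}
{\rm Our results concern the global optimum of (\ref{eq:crit}), and do not contradict statements about local maximizers. The algorithm of \cite{rush} starts from the LASSO and then reweights. Consider its noise-free limit, with zero weights read as deleting covariates, in the region between the diagonal and the circle in (c). With probability tending to one, the first step returns $\beta$ and leaves at most $bs$ linearly independent columns, so the iteration stays at $\beta$. In this region the algorithm finds the truth, and an exact optimizer would not.}
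\end{remark}

\begin{remark}
{\rm We have not closed the logarithmic gap in Theorem \ref{thm:bal}, found the best design for effects of equal size, or treated taxonomies that are not nested.}
\end{remark}

\appendix
\section{Appendix: Proofs}\label{app}

\noindent{\bf Proof of Lemma \ref{lem:pen}.}
Parts (a) and (b) follow by induction from (\ref{eq:N}), because $x\mapsto x^{h/(h+1)}$ is strictly increasing and strictly subadditive on $(0,\infty)$. We also have
\begin{equation}\label{eq:Phi}
\Phi_\tau=\Big(\sum_c\Phi_c^{1/h}\Big)^h,
\end{equation}
so (c) follows by induction from the reverse Minkowski inequality.

Replacing $(\alpha,\beta)$ by $(\lambda\alpha,\lambda\beta)$, we may take $\lambda=1$. We claim that for a node $\tau$ of height $h<H$, the least cost of producing $\beta_\tau$ from the factors at $\tau$ and below is $(h+1)N_\tau(\beta)$, and is uniquely attained. This is clear for a leaf, and also when $\beta_\tau=0$. Otherwise $d=d_\tau>0$, and the children must produce $\beta_\tau/d$. By induction the least cost for given $d$ is $d+hd^{-1/h}\sum_cN_c(\beta)$. Its unique minimum is $(h+1)N_\tau(\beta)$, at $d=N_\tau(\beta)$. The root carries no factor, so the total cost is $H\sum_cN_c(\beta)=H\Phi(\beta)^{1/H}$. $\Box$

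\subsection{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:generic}}

Suppose $X_j$ is in the span of the earlier columns. Then some $u\in\ker X$ has $u_j\ne0$ and $u_i=0$ for all $i>j$. Let $\tau_1,\dots,\tau_H$ be the ancestors of $j$, indexed by height. We define $\beta$ on $\tau_1,\tau_2,\dots$ in turn so that
\begin{equation}\label{eq:gap}
N_{\tau_h}(\beta+u)<N_{\tau_h}(\beta).
\end{equation}
On $\tau_1$ put $\beta=-u$. Then (\ref{eq:gap}) holds for $h=1$, and the nonzero entries so far are among $j$ and its elder siblings.

Suppose (\ref{eq:gap}) holds for some $h<H$. On the younger siblings of $\tau_h$ the vector $u$ vanishes, and we put $\beta=0$. In each elder sibling $\sigma$ choose one OTU $i$, and put $\beta=Me_i$ on $\sigma$, where $M>0$. Then $N_\sigma(\beta)=M^{1/(h+1)}$. Let $C_\sigma$ be the sum of $N_c(u)$ over the children $c$ of $\sigma$. By subadditivity of each $N_c$, and then concavity,
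\[
N_\sigma(\beta+u)\le\big(M^{1/h}+C_\sigma\big)^{h/(h+1)}\le N_\sigma(\beta)+C_\sigma M^{-1/\{h(h+1)\}}.
\]
Choose $M$ so large that the error terms, summed over $\sigma$, are smaller than the gap in (\ref{eq:gap}). Summing over the children of $\tau_{h+1}$ gives (\ref{eq:gap}) for $h+1$.

At the root we obtain a vector with at most $1+w(j)$ nonzero entries that $X$ does not admit. Hence $w(j)\ge s$. It follows that the $R(s)$ columns of weight less than $s$ are linearly independent, which proves the theorem.

For the corollary, take the highest node with at least two children. Every taxon other than $\{1,\dots,p\}$ lies in one of its children. Make a largest child $\sigma$ the eldest. The first OTU of the second child has weight $1$ and has $|\sigma|$ predecessors. If $n\le|\sigma|$, their columns span $\real^n$, contradicting the theorem. $\Box$

\subsection{Proof of Theorem \ref{thm:RM}}

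For a node $\tau$, call a subspace $K\subseteq\real^\tau$ \emph{$s$-safe} if $N_\tau(\beta+u)\ge N_\tau(\beta)$ for all $s$-sparse $\beta\in\real^\tau$ and all $u\in K$. Call it \emph{strictly $s$-safe} if, in addition, equality forces $u=0$. At the root, with $K=\ker X$, these say that $X$ admits or recovers all $s$-sparse vectors.

\begin{lemma}\label{lem:strict}
An $(s+1)$-safe subspace is strictly $s$-safe, and contains no nonzero $(2s+1)$-sparse vector.
\end{lemma}

\noindent{\bf Proof.}
Write $N=N_\tau$, and let $0\ne u\in K$. The vector $u$ is not $(s+1)$-sparse, since otherwise $N(0)\ge N(-u)$. Given an $s$-sparse $\beta$, we can therefore pick $j$ with $\beta_j=0\ne u_j$. The vector $\beta'=\beta-u_je_j$ is $(s+1)$-sparse, and strict monotonicity gives
\[
N(\beta+u)>N(\beta'+u)\ge N(\beta')>N(\beta).
\]
If $u$ were $(2s+1)$-sparse, we could write $u=\gamma-\beta$ with $\beta$ $s$-sparse and $\gamma$ $(s+1)$-sparse. This would give $N(\gamma)>N(\beta)\ge N(\gamma)$. $\Box$

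\bigskip

At any node, let $K(s)$ be the orthogonal complement of the monomials of degree less than $s$ in the binary digits below that node. Thus $K(0)$ is the whole space, and at the root $K(s)=\ker{\rm RM}_s$. We prove by induction on the height that $K(s)$ is $s$-safe for all $s\ge1$, and strictly $s$-safe for $s\ge3$.

At a leaf $K(s)=\{0\}$. At a node with one child, the subspace is unchanged and $N_\tau$ is a positive power of the child's function, so there is nothing to prove. Consider a node with two children. Identify their coordinate spaces, and write $N$ and $K'(\cdot)$ for their common function and subspaces. Split the monomials according to whether they contain the top digit. We see that $u=(u_0,u_1)$ lies in $K(s)$ if and only if $u_0+u_1\in K'(s)$ and $u_1\in K'(s-1)$. Since $K'(s)\subseteq K'(s-1)$, this is equivalent to the symmetric condition
\[
u_0+u_1\in K'(s),\qquad u_0,u_1\in K'(s-1).
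\]
Let $\beta=(\beta_0,\beta_1)$ be $s$-sparse. We may assume $\beta\neq0$, and by (\ref{eq:N}) we must show that
\begin{equation}\label{eq:goal}
N(\beta_0+u_0)+N(\beta_1+u_1)\ge N(\beta_0)+N(\beta_1).
\end{equation}

\emph{Both halves of $\beta$ are nonzero.} Each half is then $(s-1)$-sparse, so (\ref{eq:goal}) holds term by term. Suppose that $s\ge3$ and equality holds, so that it holds in each term. One half, say $\beta_1$, is $(s-2)$-sparse. Lemma \ref{lem:strict} applied to $K'(s-1)$ gives $u_1=0$. Then $u_0\in K'(s)$, and the same lemma applied to $K'(s)$ gives $u_0=0$.

\emph{One half vanishes, say $\beta_1=0$.} By subadditivity and the induction hypothesis,
\[
N(\beta_0+u_0)+N(u_1)\ge N(\beta_0+u_0+u_1)\ge N(\beta_0),
\]
which is (\ref{eq:goal}). Suppose that $s\ge3$ and equality holds throughout. If the children are leaves, then $K(s)=\{0\}$. Otherwise, the second equality gives $u_0+u_1=0$ by induction. The first gives $u_1=0$ or $\beta_0+u_0=0$, by Lemma \ref{lem:pen}(b). The latter would put the nonzero $s$-sparse vector $\beta_0$ in $K'(s-1)$. Lemma \ref{lem:strict} excludes this, because $s\le2s-3$. Hence $u=0$.

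This completes the induction. The design ${\rm RM}_s$ has $\sum_{i<s}\binom ki=R(s)$ rows, so it is optimal by Theorem \ref{thm:lower}. $\Box$

\subsection{Proof of Theorem \ref{thm:bal}}

In view of Theorem \ref{thm:lower} and Lemma \ref{lem:strict}, only the upper bound on $\nadm(s)$ remains. The next lemma is the argument of \cite[Lemma 16]{BGIKS}, arranged so that it uses only a triangle inequality. Write $x(I)=\sum_{i\in I}x_i$ and $[b]=\{1,\dots,b\}$.

\begin{lemma}\label{lem:exp}
There is an absolute constant $C_0$ such that, for $b\ge2$ and $k\ge1$, some family $\mathcal B$ of at most $C_0k\log b$ nonempty subsets of $[b]$ has the following property. If $x\in[0,\infty)^b$ satisfies $2\max_{i\in B}x_i\le x(B)$ for all $B\in\mathcal B$, then $x(I)\le x(I^c)$ whenever $|I|\le k$.
\end{lemma}

\noindent{\bf Proof.}
If $b<4k$, take the singletons, which force $x=0$. Otherwise we use the existence of unbalanced expanders \cite[Proposition 6]{BGIKS}. It gives $d\geq1$ and a family of $O(k\log b)$ sets, counted with multiplicity, such that every point lies in exactly $d$ sets and every $J$ with $|J|\le2k$ meets at least $\frac78d|J|$ sets.

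Relabel so that $x_1\ge\dots\ge x_b$. It suffices to treat $I=I_0=[k]$. Cut the remaining indices into consecutive blocks $I_1,I_2,\dots$ of size $k$, the last possibly smaller. Let $\mathcal B_0$ consist of the sets that meet $I$. For each $i\le k$, at least $\frac78di$ sets have least element at most $i$. Summation by parts therefore gives
\[
\sum_{B\in\mathcal B_0}\max_{i\in B}x_i\ge\tfrac78d\,x(I).
\]
For $l\ge1$, suppose there are $e$ incidences between $I_l$ and $\mathcal B_0$. Then $I\cup I_l$ meets at most $d|I\cup I_l|-e$ sets, so $e\le dk/4$. Every entry on $I_l$ is at most $x(I_{l-1})/k$. Hence
\[
\tfrac74d\,x(I)\le\sum_{B\in\mathcal B_0}x(B)\le d\,x(I)+\tfrac14d\,x([b]),
\]
and so $x(I)\le\frac13x([b])$. $\Box$

\bigskip

Let $r_h(s)$ be the least codimension of an $s$-safe subspace at height $h$. It is nondecreasing in $s$, and $r_0(s)=1$ for $s\ge1$. Put $D=4C_0\log b$, which we may assume is at least $1$. We claim that
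\begin{equation}\label{eq:rec}
r_h(s)\le r_{h-1}(s)+D\sum_{1\le i<s\wedge b_h}r_{h-1}(s-i).
\end{equation}

Identify the coordinate spaces of the $b_h$ children, and write $N$ for their common function. For each $t$, let $K_t$ be a $t$-safe subspace of codimension $r_{h-1}(t)$. For each $k\in\{1,2,4,\dots\}$ with $k<s\wedge b_h$, let $\mathcal B_k$ be the family of Lemma \ref{lem:exp} with parameters $b_h$ and $2k$. Thus $|\mathcal B_k|\le Dk/2$. Let $K$ consist of the vectors $u=(u_1,\dots,u_{b_h})$ such that
\[
\sum_iu_i\in K_s,\qquad\text{and}\qquad \sum_{i\in B}u_i\in K_{s-k}\quad\text{for all such $k$ and all }B\in\mathcal B_k .
\]
Its codimension is at most $r_{h-1}(s)+D\sum_k(k/2)r_{h-1}(s-k)$. The intervals $(k/2,k]$ are disjoint, and each contains at least $k/2$ integers. By monotonicity of $r_{h-1}$, the codimension is at most the right side of (\ref{eq:rec}).

To see that $K$ is $s$-safe, let $u\in K$, let $\beta\neq0$ be $s$-sparse, and let $I$ be the set of children on which $\beta$ is nonzero. If $I=\{i\}$, then
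\[
\sum_jN(\beta_j+u_j)\ge N\Big(\beta_i+\sum_ju_j\Big)\ge N(\beta_i).
\]
Otherwise choose the power of two $k$ with $k<|I|\le2k$. Then $k<s\wedge b_h$, and every $\beta_i$ is $(s-k)$-sparse. Put
\[
\bar N(z)=\inf_{v\in K_{s-k}}N(z-v),\qquad x_j=\bar N(u_j).
\]
The function $\bar N$ is even, subadditive, and zero on $K_{s-k}$. So for $i\in B\in\mathcal B_k$ we have $x_i\le x(B\setminus\{i\})$, and Lemma \ref{lem:exp} gives $x(I)\le x(I^c)$. For every $v\in K_{s-k}$,
\[
N(\beta_i)\le N(\beta_i+v)\le N(\beta_i+u_i)+N(u_i-v).
\]
Taking the infimum over $v$ and summing over $i\in I$, we obtain
\[
\sum_{i\in I}N(\beta_i)\le\sum_{i\in I}N(\beta_i+u_i)+x(I)\le\sum_{i\in I}N(\beta_i+u_i)+\sum_{j\notin I}N(u_j).
\]
Thus $K$ is $s$-safe, and (\ref{eq:rec}) follows.

Iterating (\ref{eq:rec}) bounds $\nadm(s)=r_H(s)$ by the sum of $D^{|\{h:a_h\ne0\}|}$ over the $R(s)$ strings with $0\le a_h<b_h$ and $\sum_ha_h<s$. Each exponent is at most $(s-1)\wedge H$. $\Box$

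\subsection{Proof of Lemma \ref{lem:ent}}

We prove the formula for $\Phi_\tau$ by induction on the height $h$ of $\tau$, with $h$ in place of $H$. It is trivial at a leaf. By (\ref{eq:Phi}) and the Gibbs variational principle,
\[
\log\Phi_\tau(\beta)=\max_\nu\Big\{\sum_c\nu_c\log\Phi_c(\beta)+h\,\Ent(\nu)\Big\},
\]
where $\nu$ ranges over the distributions on the children that meet the support. Write $\pi=\sum_c\nu_c\pi_c$, with $\pi_c$ a distribution on $c$. For $0\le i<h$ the chain rule gives $\Ent(\pi^{(i)})=\Ent(\nu)+\sum_c\nu_c\Ent(\pi_c^{(i)})$, and the last sum vanishes when $i=h-1$. Substituting the formula for each $\Phi_c$ completes the induction. $\Box$

\subsection{Proof of Theorem \ref{thm:gauss}}

The taxonomy is now $b$-ary. With $\log^+=\max(\log,0)$, put
\[
G(x)=\exp\frac{(\log x)^2}{2\log b},\qquad J(x)=\sum_{i\ge0}\log^+\frac{x}{b^i}.
\]
Then $\Phi(\beta)=G(n_*)\|\beta\|_2$ and $G(tx)=G(t)\,x^{\log_bt}\,G(x)$. On $[1,\infty)$ the function $J$ is strictly increasing, and $J(bx)=J(x)+\log(bx)$. If $y=\log_bx\geq0$ has fractional part $f$, summing the progression gives $J(x)=\frac12\{y^2+y+f(1-f)\}\log b$. Hence
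\begin{equation}\label{eq:JG}
\sqrt x\,G(x)\le e^{J(x)}\le b^{1/8}\sqrt x\,G(x)\qquad(x\ge1).
\end{equation}

Let a nonempty set $A$ meet $s_i$ nodes of height $i$. Lemma \ref{lem:ent} yields
\begin{align}
\Phi(\gamma)&\le\|\gamma\|_1\prod_{i=1}^{H-1}s_i&&\text{for $\gamma$ supported in $A$},\label{eq:up}\\
\log\Phi(1_A)&\ge i\log s_i+J(s_i)&&\text{for }0\le i\le H.\label{eq:low}
\end{align}
For (\ref{eq:up}), use $\sum_j\pi_j\log|\gamma_j|+\Ent(\pi)\le\log\|\gamma\|_1$ and $\Ent(\pi^{(i)})\le\log s_i$. For (\ref{eq:low}), choose one point of $A$ in each of the $s_i$ nodes, and let $\pi$ be uniform on these points. Its entropy is $\log s_i$ at each height below $i$, and at least $\log^+(s_i/b^k)$ at height $i+k$. The latter quantity vanishes when $i+k\ge H$.

\bigskip\noindent{\bf Part (i).}
Taking $A$ to be all the OTUs in (\ref{eq:up}) gives $\Phi(\beta)\le G(p)\|\beta\|_2$, so $n_*\le p$. Now let $A$ be the first $m=\lceil(1-\epsilon/2)n_*\rceil$ OTUs. Then $s_i=\lceil m/b^i\rceil$, and $\prod_{b^i<m}(1+b^i/m)\le e^2$. By (\ref{eq:JG}) and (\ref{eq:up}), every $\gamma$ supported in $A$ satisfies
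\begin{equation}\label{eq:cheap}
\Phi(\gamma)\le\sqrt m\,\|\gamma\|_2\cdot\frac{e^{2+J(m)}}{m}\le e^2b^{1/8}G(m)\|\gamma\|_2 .
\end{equation}

We use the standard fact that the $n\wedge m$ singular values of an $n\times m$ standard Gaussian matrix lie in
\begin{equation}\label{eq:sv}
\big[\,|\sqrt m-\sqrt n|-t,\ \sqrt m+\sqrt n+t\,\big]
\end{equation}
with probability at least $1-2e^{-t^2/2}$; see \cite[Theorem 9.26]{FR}. Here $\sqrt m-\sqrt n\geq\epsilon\sqrt{n_*}/4$. So, with probability tending to one, $X_A$ has rank $n$ and least singular value at least $\epsilon\sqrt{n_*}/8$. Also $\|Y\|_2=O_p(\sqrt{n_*}\|\beta\|_2)$. The minimum norm solution $\gamma$ of $X\gamma=Y$ supported in $A$ therefore has $\|\gamma\|_2=O_p(\|\beta\|_2)$. By (\ref{eq:cheap}),
\[
\frac{\Phi(\gamma)}{\Phi(\beta)}=O_p\Big(\frac{G(m)}{G(n_*)}\Big)=O_p\big(n_*^{\log_b(1-\epsilon/2)}\big).
\]
With $\xi=0$ this shows that $X$ does not admit $\beta$. In general $\gamma$ has zero residual, so every global estimate, at every $\lambda$, satisfies $\Phi(\hat\beta)\le\Phi(\gamma)$. Lemma \ref{lem:pen}(a) gives $\Phi(\hat\beta)\ge\Phi(\beta)\min_{j\in S}|\hat\beta_j/\beta_j|$, and (i) follows with $c=-\frac12\log_b(1-\epsilon/2)$.

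\bigskip

Part (ii) rests on two lemmas. The first bounds the penalty that can be saved on $S$, and the second bounds the penalty that must be paid outside $S$. Below, $u_A$ denotes $u$ with its entries outside $A$ set to zero.

\begin{lemma}\label{lem:save}
For every $u\in\real^p$ we have $\Phi(\beta+u_S)\ge\Phi(\beta)-H\kappa\,G(n_*)\|u\|_2$.
\end{lemma}

\noindent{\bf Proof.}
Let $(d,\alpha)$ and $(d',\alpha')$ be the optimal factorizations of $\beta$ and of $\gamma=\beta+u_S$, at $\lambda=1$. Then $\alpha$ is supported on $S$. Replacing $(d_\tau,\alpha_\tau)$ by $(td_\tau,\alpha_\tau/t)$ does not change $\beta$, so optimality at $t=1$ gives $d_\tau=\|\alpha_\tau\|_1$. This is the mass equilibrium of \cite[Lemma 6.2]{rush}, and it implies $\Phi(\beta)^{1/H}=\|\alpha\|_1$. By mass equilibrium and the inequality of arithmetic and geometric means,
\[
H\Phi(\gamma)^{1/H}=\|\alpha'\|_1+\sum_\tau d'_\tau
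\ge\sum_{j\in S}|\alpha_j|\Big(\frac{|\alpha'_j|}{|\alpha_j|}+\sum_{\tau\ni j}\frac{d'_\tau}{d_\tau}\Big)
\ge H\sum_{j\in S}|\alpha_j|\Big|\frac{\gamma_j}{\beta_j}\Big|^{1/H}.
\]
Now use $|1+x|^{1/H}\ge1-|x|$, Bernoulli's inequality and the Cauchy--Schwarz inequality:
\[
\frac{\Phi(\gamma)}{\Phi(\beta)}\ge1-H\sum_{j\in S}\frac{|\alpha_j|}{\|\alpha\|_1}\Big|\frac{u_j}{\beta_j}\Big|\ge1-H\kappa\frac{\|u\|_2}{\|\beta\|_2}.\qquad\Box
\]

\begin{lemma}\label{lem:pay}
Fix $\theta\in(0,1)$. Suppose that $m\to\infty$, $H\le\sqrt m$ and $s+m\le(1-\theta)n$. There is $\eta=\eta(b,\theta)>0$ such that, with probability tending to one, $\Phi(u_{S^c})\ge\eta\,G(m)\|u\|_2$ for all $u\in\ker X$.
\end{lemma}

\noindent{\bf Proof.}
\emph{Counting the cheap sets.} For $x\ge m\geq b$, let $\mathcal F_x=\{A:\Phi(1_A)\le e^{J(x)}\}$. This family contains the singletons. For nonempty $A\in\mathcal F_x$, (\ref{eq:low}) gives $s_i\le x$ for all $i$, and in particular $|A|\le x$. Put $l=1+\log_bx\le2\log_bx$. At most $l$ terms of $J(x)$ are nonzero, so
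\[
i\log s_i\le J(x)-J(s_i)\le l\log(x/s_i),\qquad\text{that is,}\qquad s_i\le x^{l/(l+i)}.
\]
Thus $s_i\le xb^{-i/4}$ for $i\le l$, and $s_i\le\sqrt x$ for $i>l$. The rooted subtree spanned by $A$ therefore has at most $x/(1-2^{-1/4})+H\sqrt x\le8x$ nodes. It is determined by recording, node by node in breadth-first order, which of the $b$ children are present. Hence $|\mathcal F_x|\le2^{8bx}$.

\emph{Singular values.} By (\ref{eq:sv}) and a union bound, there is $M=M(b)\ge1$ such that, with probability tending to one, $X_B$ has operator norm at most $M\sqrt n$ for all $B\in\mathcal F_{bm}$ and for all $B=S\cup A$ with $A\in\mathcal F_m$.

Fix $B$ of the second kind, so that $|B|\le(1-\theta)n$, and let $0<t<1$. The unit sphere of $\real^B$ has a $(t/M)$-net of size at most $(3M/t)^{|B|}$. For a fixed unit vector $z$, the Chernoff bound for $\chi^2_n$ gives $\mathbb P(\|Xz\|_2\le2t\sqrt n)\le(4t)^n$. So the probability that $X_B$ has norm at most $M\sqrt n$ and least singular value at most $t\sqrt n$ is bounded by
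\[
(3M/t)^{(1-\theta)n}(4t)^n\le(12Mt^\theta)^n .
\]
Choose $t$ with $12Mt^\theta\le2^{-8b-1}$. With probability tending to one, all these matrices then have least singular value greater than $t\sqrt n$.

\emph{Splitting a null vector.} On these events, suppose that $u\in\ker X$ has $\|u\|_2=1$ and $\Phi(u_{S^c})<\eta G(m)$. For $k\ge0$ let
\[
A_k=\{j\notin S:|u_j|>\eta\,m^{-1/2}(bm)^{-k}\}.
\]
By Lemma \ref{lem:pen}(a) and (\ref{eq:JG}),
\[
\Phi(1_{A_k})\le(bm)^k\sqrt m\,G(m)\le(bm)^ke^{J(m)}\le e^{J(b^km)}.
\]
So $A_k\in\mathcal F_{b^km}$ and $|A_k|\le b^km$. Write $u=v+y+z$, where $v=u_{S\cup A_0}$ and $y=u_{A_1\setminus A_0}$. Then $\|y\|_2\le\eta\sqrt b$, and for $m\geq3$,
\[
\|z\|_1\le\sum_{k\ge1}b^{k+1}m\cdot\eta\,m^{-1/2}(bm)^{-k}=\frac{\eta b\sqrt m}{m-1}\le\eta b .
\]
Every column of $X$ has norm at most $M\sqrt n$, since the singletons belong to $\mathcal F_{bm}$. Therefore
\[
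t\sqrt n\,(1-2b\eta)\le\|Xv\|_2=\|X(y+z)\|_2\le2b\eta M\sqrt n .
\]
This is false for $\eta=t/(8bM)$. $\Box$

\bigskip\noindent{\bf Part (ii).}
Take $m=(1+\epsilon/2)b^an_*$ and $1-\theta=(1+\epsilon/2)/(1+\epsilon)$. The hypotheses of Lemma \ref{lem:pay} hold eventually. By Lemmas \ref{lem:pen}(c), \ref{lem:save} and \ref{lem:pay}, with probability tending to one every $u\in\ker X$ satisfies
\[
\Phi(\beta+u)\ge\Phi(\beta+u_S)+\Phi(u_{S^c})\ge\Phi(\beta)+\{\eta\,G(m)-H\kappa\,G(n_*)\}\|u\|_2 .
\]
We have $G(m)/G(n_*)\ge n_*^{a+\log_b(1+\epsilon/2)}$, while $H\kappa\le n_*^{a+o(1)}$. The term in braces is therefore eventually positive. $\Box$

\subsection{Proof of Corollary \ref{cor:circle}}

By (\ref{eq:JG}) and (\ref{eq:low}) with $i=0$, we have $\Phi(1_S)\ge\sqrt s\,G(s)$. Hence $s\le n_*$ and $\kappa\le\sqrt s\le\sqrt{n_*}$. In (a) and (b), symmetry and the uniqueness in Lemma \ref{lem:pen} show that $|\alpha_j|$ is constant on $S$, so $\kappa=1$.

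In (a), with $s=b^k$, the bounds (\ref{eq:up}) and (\ref{eq:low}) both give the value $\Phi(1_S)=b^{k(k+1)/2}$. Thus $n_*=s$. In (b), $\Phi(1_S)=2^H$, so
\[
(\log n_*)^2=2\log2\cdot\log p-\log2\cdot\log b
\]
and $n_*\sim\exp\sqrt{2\log2\cdot\log p}$. Both claims follow from Theorem \ref{thm:gauss} with $a=0$ and a smaller $\epsilon$.

In (c), put $m_i=s\wedge b^{H-i}$. By (\ref{eq:up}), $\log\Phi(1_S)\le\sum_{i<H}\log m_i$. For the reverse bound, apply the Chernoff bound for the hypergeometric distribution to each of the at most $2p$ nodes. With probability tending to one, every node of height $i$ contains at most $C(s/m_i)\log p$ points of $S$, for all $i$ and an absolute constant $C$. The uniform distribution $\pi$ on $S$ then has $\Ent(\pi^{(i)})\ge\log m_i-\log(C\log p)$. By Lemma \ref{lem:ent},
\[
\log\Phi(1_S)=\sum_{i<H}\log m_i+O(H\log H)=\big(\rho-\tfrac12\rho^2+o(1)\big)H^2\log b .
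\]
Hence $n_*=p^{\sqrt{2\rho-\rho^2}+o(1)}$. Apply Theorem \ref{thm:gauss} with $a=1/2$, conditionally on $\beta$, and note that $\delta^2-(2\rho-\rho^2)=\delta^2+(1-\rho)^2-1$. $\Box$

\end{document}
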